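Claude

*Autonomous unpublished manuscript*

Article

# One Bit per Parameter: Learning Linear Models with Independent Log-Concave Errors from Unreplicated Data

**Abstract:** A Poisson source with a large mean can be learnt from a single count to within about half a bit of expected Kullback–Leibler divergence. We ask what happens when the single observation is a whole experiment, with many measurements and $d$ unknown parameters. For every full rank linear model whose errors are independent with known log-concave densities, we prove that the minimax expected divergence for predicting a replicate lies between $d/2$ and $d$ bits. The number of measurements is arbitrary, no smoothness is assumed, and both limits are attained for every design. The upper limit follows from an inequality valid for all signal distributions: under such errors, $N$ replicates never carry more information than one observation with the errors divided by $N$. For dependent, jointly log-concave errors we show that the one bit bound can fail, but that $1.56$ bits per parameter always suffice. This rests on a concavity theorem that also yields a sharp conditional form of the varentropy inequality for log-concave vectors.

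**Keywords:** unreplicated data; linear models; log-concave distributions; Bayesian learning; expected Kullback–Leibler divergence

---

## 1. Introduction

The usual account of parametric learning is asymptotic. For a smooth model and a large sample, doubling the data brings half a bit of information per parameter. This says little about an experiment that is performed only once, in which some parameters may be determined by a handful of measurements and the errors may be skewed or bounded.

Motivated by gene expression counts and lensed photon streams, Tiňo [1,2] studied the smallest instance of this problem. A single Poisson count is observed, and a predictive distribution is built from it by Bayesian averaging with a flat prior, following Audic and Claverie [3]. The expected Kullback–Leibler divergence from the source to this model is bounded over all sources, and it tends to half a bit as the mean count grows.

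We investigate whether such a bound is a general property of unreplicated experiments. We work with linear models

$$X=A\theta+\varepsilon,\qquad X\in\mathbb R^M,\quad \theta\in\mathbb R^d \tag{1}$$

where the known design matrix $A$ has rank $d$ and the error vector $\varepsilon$ has a known log-concave density. Gaussian, Laplace, logistic, uniform and exponential errors are all included, as are logarithms of photon waiting times. Having seen $X$ once, we must predict an independent replicate. Two questions arise:

1. Is there a bound on the expected divergence that depends only on the number of parameters? For independent errors we give the sharp answer (Theorem 4). The minimax expected divergence is between $1/2$ and $1$ bit per parameter. Gaussian errors give the lower value and exponential errors the upper one, whatever the design.
2. Does dependence among the errors matter? It does, but only by a bounded factor. The cost can exceed one bit per parameter (Theorem 7), and it never exceeds $3-\log_2e<1.56$ bits per parameter (Theorem 6).

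Liang and Barron [4] established minimaxity of flat prior averaging in location and regression problems. The minimax value is explicit for Gaussian errors, but in general it is a difference of high-dimensional entropies. For $M=d$, bounding it is the entropic Rogers–Shephard problem [5–8], which has recently been solved [8]. Applied to (1), that solution gives $M$ bits, a bound that grows with every added measurement. To our knowledge, no bound in terms of $d$ alone was previously available. For a different class of models, mixtures of finitely many given densities, the optimal rate was obtained without regularity conditions, up to a constant factor, in [9].

Section 2 reviews the Poisson and location cases. Section 3 introduces Bayesian averaging for (1). In Section 4 we compare replication with noise reduction, and in Section 5 we deduce the one bit bound. Dependent errors are treated in Section 6 and photon streams in Section 7. Section 8 summarizes the findings and their limits.

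Logarithms are natural, so one bit equals $\log 2$. We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information.

## 2. Single Observations—Counts and Locations

### 2.1. Bayesian Averaging over Poisson Sources

Given a count $x$, the flat prior on the Poisson mean $\lambda$ leads to the model [3]

$$P_{AC}(y|x)=2^{-(x+y+1)}\binom{x+y}{x}$$

Let $H_\lambda$ be the entropy of the Poisson distribution with mean $\lambda$. Combining Equations (26) and (29) of [1], the expected divergence of $P_{AC}$ from the source is

$$\mathcal E(\lambda)=\log2-(H_{2\lambda}-H_\lambda) \tag{2}$$

Thus $\mathcal E(\lambda)$ never exceeds one bit. It tends to half a bit as $\lambda\to\infty$ and to one bit as $\lambda\to0$. The half bit of [1,2] should therefore be read as a limit and not as a uniform bound.

The posterior is nearly Gaussian in the first regime and exponential in the second. The same two shapes turn out to be extremal among all linear models with independent log-concave errors.

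### 2.2. Location Families

If $A$ is the identity, flat prior averaging predicts $X+\varepsilon'-\varepsilon''$, where $\varepsilon',\varepsilon''$ are fresh copies of $\varepsilon$. Its expected divergence is $h(\varepsilon'-\varepsilon)-h(\varepsilon)$.

**Theorem 1** [8] *If $\varepsilon,\varepsilon'$ are independent with the same log-concave density on $\mathbb R^M$, then $h(\varepsilon'-\varepsilon)\le h(\varepsilon)+M\log2$.*

This was conjectured by Madiman and Kontoyiannis [5]. A weaker constant was obtained in [6] and Rényi entropy versions in [7]. Theorem 1 is quoted for comparison and is not used in our proofs.

## 3. Bayesian Averaging in Linear Models

Let $f$ be the log-concave density of $\varepsilon$ in (1), and let $X_j=A\theta+\varepsilon_j$, $j=1,2,\dots$, be independent replicates. We observe $X_1,\dots,X_n$ and predict the next $m$ replicates. Unreplicated data correspond to $n=1$. Put

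$$Z_n=\int_{\mathbb R^d}\prod_{j=1}^nf(X_j-At)\,dt$$

The flat prior on $\theta$ gives the predictive density $Z_{n+m}/Z_n$. We denote by $\mathcal D_{n,m}$ the Kullback–Leibler divergence from the true distribution of $X_{n+1},\dots,X_{n+m}$ to this model. Its expectation over the observed data is $\mathcal E_{n,m}$.

The reciprocal of the posterior density at the true parameter is

$$V_n=\int_{\mathbb R^d}\prod_{j=1}^n\frac{f(\varepsilon_j-At)}{f(\varepsilon_j)}\,dt \tag{3}$$

The ratio of the true density to the predictive density equals $V_n/V_{n+m}$. Writing $h_n=E\log V_n$, we get

$$\mathcal D_{n,m}=E[\log V_n-\log V_{n+m}\mid\varepsilon_1,\dots,\varepsilon_n],\qquad \mathcal E_{n,m}=h_n-h_{n+m} \tag{4}$$

In particular, $\mathcal E_{n,m}$ does not depend on $\theta$.

We will use Prékopa's theorem [10]: integrating a log-concave function over some of its variables leaves a log-concave function of the others. Recall also that a log-concave density is bounded by $Ce^{-c|x|}$ for some $c,C>0$, so its moments and its entropy are finite.

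Complete $A$ to an invertible matrix $[A,B]$ and write $\varepsilon=AU+BW$. The pair $(U,W)\in\mathbb R^d\times\mathbb R^{M-d}$ has a log-concave density $g$, with $W$ absent when $M=d$. Observing $X$ is the same as observing $(\theta+U,W)$, and

$$V_1=1/g(U|W),\qquad h_1=h(U|W) \tag{5}$$

Stacking $n$ replicates gives another model of the form (1) with the same $d$. Hence (5) has a counterpart for every $n$, and all terms in (4) are integrable.

The next statement is essentially due to Liang and Barron [4]. We include a proof in the form we need.

**Theorem 2** *Let $f$ be log-concave and let $\theta\sim\mathcal N(0,\tau^2I_d)$ be independent of the errors. Then $h(\theta|X_1,\dots,X_n)\to h_n$ as $\tau\to\infty$. Moreover, $\mathcal E_{n,m}$ is the smallest worst-case (over $\theta\in\mathbb R^d$) expected divergence achievable by any predictive density.*

Proof: By stacking, it suffices to prove the limit for $n=1$. We have

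$$h(\theta|X_1)=h(U|W)-\big[h(\theta+U|W)-h(\theta)\big]$$

The bracket is non-negative. Conditioning reduces entropy and the Gaussian maximizes entropy for a given covariance, so the bracket is at most $\frac12\log\det(I_d+\tau^{-2}\operatorname{Cov}U)$. This tends to zero.

The expected divergence of any predictive density, averaged over the prior, is at least

$$I(\theta;X_{n+1},\dots,X_{n+m}\mid X_1,\dots,X_n)=h(\theta|X_1,\dots,X_n)-h(\theta|X_1,\dots,X_{n+m})$$

This tends to $\mathcal E_{n,m}$, which flat prior averaging attains at every $\theta$. □

## 4. Information Gained by Replication

With Gaussian errors, $N$ replicates are equivalent to a single observation whose errors are divided by $\sqrt N$. We now show that with independent log-concave errors the factor can never be better than $N$. No linear structure is needed here.

**Theorem 3** *Let $\varepsilon\in\mathbb R^M$ have independent coordinates with (possibly different) log-concave densities, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent copies of $\varepsilon$. For every random vector $S\in\mathbb R^M$ independent of the errors,*

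$$I(S;\,S+\varepsilon_1,\dots,S+\varepsilon_N)\;\le\;I(S;\,S+\varepsilon/N) \tag{6}$$

The proof compares the two experiments on one-sided testing problems, and then writes entropy as a superposition of such problems. Comparison through monotone decision problems goes back to Lehmann [11], and monotonicity of information costs in Lehmann's order is studied in [12]. The chaining of power functions in the next lemma is familiar from differential privacy [13]. The important point for us is that one threshold serves all alternatives, even though the replicated experiment need not have a monotone likelihood ratio in any scalar statistic.

**Lemma 1** *Let $M=1$. For every Borel set $G\subset\mathbb R^N$ there is $z\in[-\infty,\infty]$ such that*

$$P\big((t+\varepsilon_1,\dots,t+\varepsilon_N)\in G\big)\le P(Nt+\varepsilon>z)\qquad\text{for all }t\ge0$$

*with equality at $t=0$.*

Proof: Let $(l,r)$ be the interior of the support of $f$ and let $\bar F(z)=P(\varepsilon>z)$. For $\alpha\in[0,1]$, let $z_\alpha$ be the unique point of $[l,r]\subset[-\infty,\infty]$ with $\bar F(z_\alpha)=\alpha$. For $t\ge0$ define

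$$\beta_t(\alpha)=\bar F(z_\alpha-t)$$

This function is non-decreasing in $\alpha$. Since $z_{\beta_s(\alpha)}=\max\{z_\alpha-s,\,l\}$, we have $\beta_t\circ\beta_s=\beta_{t+s}$.

By log-concavity, $f(x-t)/f(x)$ is non-decreasing in $x\in(l,r)$. The Neyman–Pearson lemma therefore gives, for every measurable $\varphi:\mathbb R\to[0,1]$,

$$E\varphi(t+\varepsilon)\le\beta_t\big(E\varphi(\varepsilon)\big) \tag{7}$$

Now shift the coordinates one at a time, and put

$$\alpha_j=P\big((t+\varepsilon_1,\dots,t+\varepsilon_j,\varepsilon_{j+1},\dots,\varepsilon_N)\in G\big)$$

Integrating out all coordinates except the $j$-th and applying (7), we get $\alpha_j\le\beta_t(\alpha_{j-1})$. Hence

$$\alpha_N\le\beta_{Nt}(\alpha_0)=P(Nt+\varepsilon>z_{\alpha_0})$$

The threshold $z=z_{\alpha_0}$ does not depend on $t$, and equality holds at $t=0$. □

**Lemma 2** *Let $S$ take finitely many real values $s_1<\dots<s_K$, and let $O$ be a random vector on the same probability space. Then*

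$$H(S|O)=\sum_{k=1}^K\int_0^1\inf_G\Big[(1-c)P(S=s_k,O\in G)+c\,P(S>s_k,O\notin G)\Big]\frac{dc}{c(1-c)} \tag{8}$$

*where $G$ ranges over Borel sets.*

Proof: For $p,q\ge0$, splitting the integral at $c=p/(p+q)$ gives

$$\int_0^1\frac{\min\{(1-c)p,\;cq\}}{c(1-c)}\,dc=(p+q)\log(p+q)-p\log p-q\log q$$

with $0\log0=0$. Take $p=p_k=P(S=s_k|O)$ and $q=q_k=P(S>s_k|O)$. Since $p_k+q_k=q_{k-1}$, with $q_0=1$ and $q_K=0$, the right-hand sides sum over $k$ to $-\sum_kp_k\log p_k$.

It remains to take expectations. The infimum in (8) is attained at $G=\{(1-c)p_k\le cq_k\}$ and equals $E\min\{(1-c)p_k,cq_k\}$. □

Proof of Theorem 3: Write $O=(S+\varepsilon_1,\dots,S+\varepsilon_N)$ and $O'=NS+\varepsilon$, with all errors independent. We must show that $I(S;O)\le I(S;O')$.

*Step 1: $M=1$ and $S$ takes finitely many values.* Fix $k$ and a Borel set $G\subset\mathbb R^N$. Apply Lemma 1 to $G-(s_k,\dots,s_k)$ and put $G'=(Ns_k+z,\infty)$. Then

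$$P(O'\in G'|S=s_k)=P(O\in G|S=s_k),\qquad P(O'\notin G'|S=s_j)\le P(O\notin G|S=s_j)\quad(j>k)$$

Every infimum in (8) is thus no larger for $O'$ than for $O$. Hence $H(S|O')\le H(S|O)$.

*Step 2: $M$ is arbitrary and $S$ takes finitely many values.* Let $O^{(i)}\in\mathbb R^N$ and $O'^{(i)}\in\mathbb R$ be the parts of $O$ and $O'$ that measure the coordinate $S^{(i)}$. Put

$$C=(O'^{(1)},\dots,O'^{(i-1)},O^{(i+1)},\dots,O^{(M)})$$

The errors in coordinate $i$ are independent of $(S,C)$. Step 1, applied to the conditional law of $S^{(i)}$ given $C$, yields

$$
\begin{aligned}
I(S;C,O^{(i)})&=I(S;C)+I(S^{(i)};O^{(i)}|C)\\
&\le I(S;C)+I(S^{(i)};O'^{(i)}|C)=I(S;C,O'^{(i)})
\end{aligned}
$$

Chaining these inequalities for $i=1,\dots,M$ turns $O$ into $O'$.

*Step 3: $S$ has an arbitrary law $\pi$.* Denote the two sides of (6) by $J(\pi)$ and $J'(\pi)$. Let $\pi_K$ be the empirical distribution of $K$ independent draws from $\pi$, so that $\pi_K\to\pi$ weakly almost surely. Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence [14], and hence $J(\pi)\le\liminf_KJ(\pi_K)$ almost surely.

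Let $P_s$ be the law of $Ns+\varepsilon$ and let $Q=\int P_s\,\pi(ds)$. Then $J'(\pi_K)\le\int D_{KL}[P_s\|Q]\,\pi_K(ds)$, and the right-hand side has expectation $J'(\pi)$. By Fatou's lemma and Step 2,

$$J(\pi)\le\liminf_KE\,J(\pi_K)\le\liminf_KE\,J'(\pi_K)\le J'(\pi)$$

□

## 5. Expected Divergence under Independent Errors

We are ready for the main result.

**Theorem 4** *Consider the model (1), where $A$ has rank $d$ and the coordinates of $\varepsilon$ are independent with log-concave densities. The minimax expected divergence for predicting one replicate from a single observation satisfies*

$$\frac d2\log2\;\le\;\mathcal E_{1,1}\;\le\;d\log2 \tag{9}$$

*More generally, whenever $n$ divides $m$ (in particular for $n=1$ and every $m$),*

$$\mathcal E_{n,m}\le d\log\Big(1+\frac mn\Big) \tag{10}$$

*For every $A$, Gaussian errors attain the lower bound in (9), and exponential errors attain the upper bounds in (9) and (10).*

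Proof: Apply Theorem 3 to $S=A\theta$ with $\theta\sim\mathcal N(0,\tau^2I_d)$. Since $A$ is injective,

$$h(\theta|X_1,\dots,X_N)\ge h(\theta\,|\,A\theta+\varepsilon/N)$$

Let $\tau\to\infty$ and use Theorem 2 on both sides. The left side tends to $h_N$. The right side tends to $h(U/N\,|\,W/N)=h_1-d\log N$. By (4),

$$\mathcal E_{1,N-1}=h_1-h_N\le d\log N$$

A stack of $n$ replicates again has independent log-concave errors. Applying this bound to the stack gives (10).

For the lower bound, let $(U',W')$ be an independent copy of $(U,W)$. In the coordinates of Section 3, the predictive density uses the correct marginal for $W'$. Given $(W,W')$, it models the increment $(\theta+U')-(\theta+U)$ by the conditional law of $U'-U$. Therefore

$$\mathcal E_{1,1}=h(U'-U\,|\,W,W')-h(U'|W')$$

The entropy power inequality [15] implies that $h(\xi+\eta)\ge\frac12h(\xi)+\frac12h(\eta)+\frac d2\log2$ for independent log-concave $\xi,\eta\in\mathbb R^d$. Applying it conditionally on $(W,W')$ gives the lower bound in (9).

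For Gaussian errors the posterior is Gaussian with covariance proportional to $1/n$, so $h_n=h_1-\frac d2\log n$. For exponential errors with rate vector $\nu$, Equation (3) reads

$$V_n=\int e^{n\nu^TAt}\,\mathbf 1\{At<\min_{j\le n}\varepsilon_j\}\,dt=n^{-d}\int e^{\nu^TAt}\,\mathbf 1\{At<n\min_{j\le n}\varepsilon_j\}\,dt \tag{11}$$

Here minima and inequalities are taken coordinatewise. The vector $n\min_{j\le n}\varepsilon_j$ has the law of $\varepsilon$, so $h_n=h_1-d\log n$. □

Averaging is essential for such a result. If the errors are bounded, a plug-in density $f(\cdot-A\hat\theta)$, such as the maximum likelihood one, has infinite divergence from the source whenever $\hat\theta\ne\theta$.

Theorem 4 also fixes the order of the whole learning curve. Being a minimax risk, $\mathcal E_{n,1}$ is non-increasing in $n$, and by (4) we have $\mathcal E_{k,k}=\sum_{j=k}^{2k-1}\mathcal E_{j,1}$. Hence

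$$\frac{\mathcal E_{n,n}}n\le\mathcal E_{n,1}\le\frac{\mathcal E_{k,k}}k,\qquad k=\lceil n/2\rceil \tag{12}$$

Applying (9) to stacked models shows that $\mathcal E_{n,1}$ lies between $d/(2n)$ and $2d/n$ bits for every $n\ge1$.

## 6. Expected Divergence under Dependent Errors

From now on $f$ is an arbitrary log-concave density on $\mathbb R^M$. The lower bound in (9) remains valid, since its proof did not use independence. The upper bound needs a different argument.

### 6.1. First and Second Moments of the Conditional Information

For a log-concave density $g$ on $\mathbb R^d$, the variance of $\log g(U)$ is at most $d$. This varentropy inequality is due to Nguyen and Wang, and a proof by perspective functions is given in [16]. Applying such bounds separately to a joint density and its marginal, as in [17], brings in the dimension of the conditioning variable. We remove this dependence by taking a second perspective. The function $\Phi$ below is the one underlying Gallager's error exponent [18] and Arimoto's conditional entropy [19].

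**Theorem 5** *Let $(U,W)\in\mathbb R^d\times\mathbb R^k$ have a log-concave density $g$, and define*

$$\Phi(b)=\log\int\Big(\int g(u,w)^{1/b}\,du\Big)^b dw,\qquad b>0$$

*Then $\Phi(b)-d\,b\log b$ is concave. Moreover, for every $k\ge0$,*

$$\operatorname{Var}\big[\log g(U|W)\big]\le d \tag{13}$$

$$\Phi(2)-d\log\frac4e\;\le\;h(U|W)\;\le\;\Phi(2) \tag{14}$$

Proof: The exponential decay of $g$ makes $\Phi$ finite. If $v$ is concave, so is its perspective $(x,a)\mapsto a\,v(x/a)$ on $a>0$. Hence $g(u/a,w/a)^a$ is log-concave in $(u,w,a)$. By Prékopa's theorem,

$$\Psi(w,a)=\log\int g(u/a,w/a)^a\,du=d\log a+\log\int g(u,w/a)^a\,du$$

is concave. Its perspective $b\,\Psi(w/b,a/b)$, restricted to $a=1$, equals

$$-d\,b\log b+b\log\int g(u,w)^{1/b}\,du \tag{15}$$

So (15) is concave in $(w,b)$. Exponentiating, integrating over $w$ and using Prékopa's theorem again proves the first claim.

To differentiate $\Phi$, write $\Phi(b)=\log E\,e^{r(W,b)}$, where

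$$r(w,b)=b\log\int g(u|w)^{1/b}\,du$$

For almost every value $w$ of $W$ this is a smooth convex function of $b$, with

$$r(w,1)=0,\qquad \partial_br(w,1)=h(U|W=w)=:\eta(w),\qquad\partial_b^2r(w,1)=\operatorname{Var}[\log g(U|W)\mid W=w]$$

Concavity of (15) gives $0\le\partial_b^2r\le d/b$. Convexity gives $r(w,b)\ge(b-1)\eta(w)$, so finiteness of $\Phi(1/2)$ and $\Phi(3/2)$ implies $E\,e^{|\eta(W)|/2}<\infty$.

For $|b-1|\le1/4$, the function $e^{r}$ and its first two $b$-derivatives are thus dominated by a constant multiple of the integrable function $e^{|\eta|/2}$. Differentiating under the expectation,

$$\Phi(1)=0,\qquad\Phi'(1)=h(U|W),\qquad\Phi''(1)=E\,\partial_b^2r(W,1)+\operatorname{Var}\eta(W)=\operatorname{Var}[\log g(U|W)]$$

Concavity at $b=1$ now gives (13). The tangent at $b=1$ gives $\Phi(2)-2d\log2\le h(U|W)-d$, which is the left inequality in (14). The right one follows from $r(w,2)\ge\eta(w)$ and Jensen's inequality. □

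Both (13) and the left inequality in (14) are equalities when $U$ has independent exponential coordinates and is independent of $W$.

### 6.2. A Universal Bound

Consider the Bhattacharyya coefficient between two sources whose parameters differ by $t$,

$$\rho(t)=\int\sqrt{f(x)f(x-At)}\,dx$$

**Theorem 6** *Consider the model (1), where $A$ has rank $d$ and $f$ is any log-concave density. For all $n,m\ge1$,*

$$\left|\,\mathcal E_{n,m}-\log\frac{\int\rho(t)^n\,dt}{\int\rho(t)^{n+m}\,dt}\,\right|\le d\log\frac4e \tag{16}$$

$$\mathcal E_{n,m}\le d\log\Big(1+\frac mn\Big)+d\log\frac4e,\qquad\operatorname{Var}\mathcal D_{n,m}\le4d \tag{17}$$

*In particular, $\mathcal E_{1,1}$ lies between $1/2$ and $3-\log_2e<1.56$ bits per parameter.*

Proof: For the pair $(U,W)$ of Section 3, expanding the square gives

$$e^{\Phi(2)}=\iiint\sqrt{g(u,w)\,g(u-t,w)}\,du\,dw\,dt=\int\rho(t)\,dt$$

A stack of $n$ replicates has Bhattacharyya coefficient $\rho^n$. So (5) and (14) give

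$$\log\int\rho^n-d\log\frac4e\;\le\;h_n\;\le\;\log\int\rho^n$$

and (16) follows from (4).

By Prékopa's theorem $\rho$ is log-concave, and $\rho(0)=1$. With $N=n+m$ this implies $\rho(nt/N)^N\ge\rho(t)^n$. Integrating, $(N/n)^d\int\rho^N\ge\int\rho^n$, which proves the first part of (17).

By (13), both $\log V_n$ and $\log V_{n+m}$ have variance at most $d$. Their difference has variance at most $4d$, and the conditional expectation in (4) cannot increase it. □

The variance bound matters when the experiment is performed only once. It shows that for large $d$ the divergence actually incurred is, with high probability, close to its expectation in relative terms.

By (12), Theorem 6 also places $\mathcal E_{n,1}$ between $d/(2n)$ and $3.12\,d/n$ bits. This covers a sample of any size $n$ from any log-concave location family on $\mathbb R^d$.

### 6.3. Dependence Can Cost More than One Bit

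One bit per parameter suffices for dependent errors when $M=d$ (Theorem 1), and for independent errors when $M$ is arbitrary (Theorem 4). The common generalization of these two statements is false.

**Theorem 7** *There is a model (1) with $d=20$, $M=40$ and a log-concave error density for which $\mathcal E_{1,1}>d\log2$.*

Proof: We start from exponential errors, which cost exactly one bit per parameter, and perturb their density in a way that leaves the posterior unchanged.

Let $L=19$, $d=L+1$ and $t=(t_0,\dots,t_L)$. The rows of $A$ are indexed by $j\in\{0,\dots,L\}$ and a sign $\sigma=\pm1$:

$$(At)_0^\sigma=\sigma t_0,\qquad(At)_j^\sigma=t_j-\sigma t_0/L\quad(1\le j\le L)$$

For either sign, $\sum_{j=0}^L(At)_j^\sigma=t_1+\dots+t_L$. The vector $\mu$ with entries $\mu_j^\sigma=\sigma$ therefore satisfies $\mu^TA=0$.

For $|s|<1$, let $f_s$ be the density of independent exponential errors with rates $1+\sigma s$. For $x\in(0,\infty)^{M}$ put

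$$\psi(x)=\log\int e^{2(t_1+\dots+t_L)}\,\mathbf 1\{At<x\}\,dt$$

By (11), under every $f_s$,

$$\log V_1=\psi(\varepsilon_1),\qquad\log V_2=\psi\big(2\min\{\varepsilon_1,\varepsilon_2\}\big)-d\log2 \tag{18}$$

*Step 1: the function $F(s)=E_{f_s}\psi(\varepsilon)$ is not convex.* Keep only the constraints of sign $\sigma$ and change variables to $y_j=(At)_j^\sigma$. The Jacobian has modulus one, so

$$\psi(x)\le2\sum_{j=0}^Lx_j^\sigma-d\log2 \tag{19}$$

Choosing $\sigma$ to be the sign of $s$, we obtain

$$\limsup_{s\to\pm1}F(s)\le d(1-\log2) \tag{20}$$

For a lower bound, put $\ell=x_0^++x_0^-$ and $\Delta_j=x_j^+-x_j^-$. Integrating over $t_1,\dots,t_L$ first and then applying Jensen's inequality,

$$
\begin{aligned}
\psi(x)&=\sum_{j=1}^L(x_j^++x_j^--\log2)+\log\int_{-x_0^-}^{x_0^+}e^{-\sum_{j=1}^L|\Delta_j+2t_0/L|}\,dt_0\\
&\ge\sum_{j=1}^L(x_j^++x_j^--\log2)+\log\ell-\frac1\ell\int_{-x_0^-}^{x_0^+}\sum_{j=1}^L|\Delta_j+2t_0/L|\,dt_0
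\end{aligned}\tag{21}
$$

Under $f_0$, each $\Delta_j$ is standard Laplace and independent of $x_0^\pm$, and

$$E|\Delta_j+y|=|y|+e^{-|y|}\le1+y^2/2$$

Also $E\log\ell=1-\gamma$, where $\gamma$ is Euler's constant, and

$$E\,\frac1\ell\int_{-x_0^-}^{x_0^+}t_0^2\,dt_0=\frac13E\big[(x_0^+)^2-x_0^+x_0^-+(x_0^-)^2\big]=1$$

Hence

$$F(0)\ge L(1-\log2)+1-\gamma-\frac2L=d(1-\log2)+\Big(\log2-\gamma-\frac2{19}\Big)$$

The last bracket is positive, since $\log2-\gamma>0.115$ and $2/19<0.106$. In view of (20), $F$ is not convex.

By (19) and (21), $|\psi(x)|\le C(1+|x|+|\log\ell|)$ for a constant $C$. This justifies all differentiations below. The densities $f_s$ form an exponential family with statistic $-\mu^Tx$, so

$$F''(s)=\operatorname{Cov}_{f_s}\big(\psi(\varepsilon),Q(\varepsilon)\big),\qquad Q(x)=\big(\mu^Tx-E_{f_s}\mu^T\varepsilon\big)^2$$

We fix an $s$ with $F''(s)<0$.

*Step 2: the perturbation.* For $\delta\ge0$, consider the log-concave error density proportional to $f_s(x)e^{-\delta Q(x)}$. Since $\mu^TA=0$, we have $Q(x-At)=Q(x)$. The new factor cancels in (3), so (18) still holds, and only the law of the errors changes.

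Let $\zeta=2\min\{\varepsilon_1,\varepsilon_2\}$. The right derivatives at $\delta=0$ are

$$\frac{dh_1}{d\delta}=-\operatorname{Cov}\big(\psi(\varepsilon_1),Q(\varepsilon_1)\big)=-F''(s),\qquad\frac{dh_2}{d\delta}=-2\operatorname{Cov}\big(\psi(\zeta),Q(\varepsilon_1)\big)$$

where $\varepsilon_1,\varepsilon_2$ are independent with density $f_s$.

The vector $\zeta$ also has density $f_s$. By lack of memory, it is independent of $\varepsilon_1-\zeta/2$. It follows that $E[Q(\varepsilon_1)|\zeta]=Q(\zeta)/4+\text{const}$, and so $dh_2/d\delta=-F''(s)/2$. Finally,

$$\mathcal E_{1,1}=h_1-h_2=d\log2-\tfrac12F''(s)\,\delta+o(\delta)$$

which exceeds $d\log2$ for small $\delta>0$. □

Since (6) implies the upper bound in (9), independence cannot be dropped from Theorem 3 either.

## 7. Application to Photon Streams

Consider $M$ independent Poisson streams with constant rates $\lambda_i=\exp(c_i+a_i^T\theta)$. The offsets $c_i$ and the vectors $a_i$ are known, and the $a_i$ span $\mathbb R^d$. One can either wait for a fixed number of photons in each stream, or count photons in a fixed window. The two schemes have very different worst cases.

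**Theorem 8** *(i) Suppose that in stream $i$ we record the arrival time of the $k_i$-th photon, for fixed $k_i\ge1$. The minimax expected divergence for predicting a replicate of these times is between $d/2$ and $d$ bits.*

*(ii) Suppose that we record the count of each stream in a unit window. For $d=2$ and every $M\ge3$, there are $a_i$ and $c_i$ for which the minimax expected divergence for predicting a replicate of these counts is at least $0.2\log M$.*

Proof: (i) The arrival time is $T_i=\Gamma_i/\lambda_i$, where the $\Gamma_i$ are independent gamma variables with shape $k_i$ and unit rate. Thus

$$-\log T_i-c_i=a_i^T\theta-\log\Gamma_i$$

The density of $\log\Gamma_i$ is proportional to $\exp(k_ix-e^x)$, which is log-concave. Divergences are invariant under this change of variables, so Theorem 4 applies.

(ii) Let the $a_i$ be distinct unit vectors in the plane and let $c_i=-R$. Take $\theta=Ra_\kappa$, with $\kappa$ uniform on $\{1,\dots,M\}$. Let $X$ and $Y$ be the observed and the replicated count vectors. The minimax expected divergence is at least the Bayes risk $H(\kappa|X)-H(\kappa|X,Y)$.

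Stream $\kappa$ has rate one, and all other rates tend to zero as $R\to\infty$. The law of $(\kappa,X,Y)$ converges in total variation. Since $\kappa$ takes finitely many values, the two conditional entropies converge as well.

In the limit, any photon identifies $\kappa$, while the absence of photons leaves it uniform. The Bayes risk therefore tends to $(e^{-1}-e^{-2})\log M>0.23\log M$. □

So the bounded divergence of a single Poisson count does not extend to a bound in terms of $d$ for log-linear count models. It does extend to arrival times, even with one photon per stream. The price is that the waiting time for a faint stream can be long.

## 8. Discussion and Conclusion

We asked how closely a source can be learnt from one run of an experiment. For linear models with known, independent, log-concave errors, the answer is between half a bit and one bit per parameter. Both values are attained for every design, and neither depends on the number of measurements. They coincide with the high count and low count limits of the Poisson formula (2).

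The upper limit expresses a restriction on the value of replication: under such errors, $N$ replicates are worth at most an $N$-fold reduction of the noise, for any distribution of the signal. Dependent log-concave errors can violate this restriction. Even then the cost stays below $1.56$ bits per parameter, and the divergence fluctuates only on the scale $\sqrt d$.

Some questions remain open. We proved the sharp bound (10) only when $n$ divides $m$; for other sample sizes we have the weaker bounds given by (12) and (17). The best constant for dependent errors is larger than $1$ and at most $3-\log_2e$ bits per parameter, but we do not know its value. Finally, all our results treat the error distribution, including its scale, as known.

## References

1. Tiňo, P. Pushing for the extreme: Estimation of Poisson distribution from low count unreplicated data—How close can we get? *Entropy* **2013**, *15*, 1202–1220.
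2. Tiňo, P. Basic properties and information theory of Audic–Claverie statistic for analyzing cDNA arrays. *BMC Bioinform.* **2009**, *10*, 310.
3. Audic, S.; Claverie, J. The significance of digital gene expression profiles. *Genome Res.* **1997**, *7*, 986–995.
4. Liang, F.; Barron, A. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inf. Theory* **2004**, *50*, 2708–2726.
5. Madiman, M.; Kontoyiannis, I. Entropy bounds on abelian groups and the Ruzsa divergence. *IEEE Trans. Inf. Theory* **2018**, *64*, 77–92.
6. Bobkov, S.G.; Madiman, M. On the problem of reversibility of the entropy power inequality. In *Limit Theorems in Probability, Statistics and Number Theory*; Springer: Heidelberg, Germany, 2013; pp. 61–74.
7. Melbourne, J.; Tkocz, T. Reversals of Rényi entropy inequalities under log-concavity. **2020**, arXiv:2005.10930.
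8. Generalized entropic Rogers–Shephard inequalities. Preprint, arXiv:2612.43022.
9. Compton, S.; Lugosi, G.; Mourtada, J.; Qian, J.; Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. **2026**, arXiv:2602.16142.
10. Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **1973**, *34*, 335–343.
11. Lehmann, E.L. Comparing location experiments. *Ann. Stat.* **1988**, *16*, 521–533.
12. Cheng, X.; Kim, Y. On the monotonicity of information costs. Preprint, **2024**.
13. Awan, J.; Dong, J. Log-concave and multivariate canonical noise distributions for differential privacy. In *Advances in Neural Information Processing Systems 35*, 2022.
14. Posner, E.C. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory* **1975**, *21*, 388–391.
15. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley: Hoboken, NJ, USA, 2006.
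16. Fradelizi, M.; Madiman, M.; Wang, L. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*; Birkhäuser: Basel, Switzerland, 2016; arXiv:1508.04093.
17. Hsieh, Y.-P.; Cevher, V. Dimension-free information concentration via exp-concavity. **2018**, arXiv:1802.09301.
18. Gallager, R.G. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* **1965**, *11*, 3–18.
19. Arimoto, S. Information measures and capacity of order α for discrete memoryless channels. In *Topics in Information Theory*; North-Holland: Amsterdam, The Netherlands, 1977; pp. 41–52.
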